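\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\argmax}{\mathop{\mathrm{argmax}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{An Elementary Proof for High-Dimensional Unbiased Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noarov, Ramalingam, Roth and Xie showed that an adversarially chosen $d$-dimensional state can be predicted efficiently, with small bias conditional on each of polynomially many events. Their proof, and its later simplification by Farina and Perdomo, rest on two substantial tools: a multi-scale experts algorithm and the ellipsoid method. We give a self-contained proof of about two pages that uses neither. It also uses no minimax theorem, no linear programming and no regret bound.

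The proof applies the inequality $\ln(1+x)\ge x-x^2$ to two products. The first is the wealth of a gambler who bets against the predictions, and it controls the bias. The second is the determinant in a variant of Yamnitsky and Levin's method of simplices, and it controls the running time. The distribution from which we predict is read off from the fact that barycentric coordinates sum to one. We recover the whole theorem, with running time polylogarithmic in the round number for arbitrary events. The algorithm needs no time horizon, and $\ln T$ in the bias bound improves to $\ln\ln T$.
\end{abstract}

\section{Introduction}
How much machinery does it take to make unbiased predictions against an adversary? Suppose that in each round $t$ we predict a state $y_t$ in a convex compact set $\cC\subset\R^d$. We are judged on a finite collection $\cE$ of events, whose values $E_t(p_t)\in[0,1]$ may depend on our own prediction $p_t$. The main theorem of \citet[Theorem 3.1]{NRRX}, on which all of their applications to decision making rest, says that one algorithm can have both of the following properties:
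\begin{enumerate}
\item \emph{Its bias adapts to each event.} For every $E\in\cE$ and every coordinate $i$,
\begin{equation}\label{eq:source}
\E\left|\sum_{t=1}^T E_t(p_t)(p_{t,i}-y_{t,i})\right|
\le O\left(\ln(2d|\cE|T)+\sqrt{\ln(2d|\cE|T)\sum_{t=1}^T\E\big[E_t(p_t)^2\big]}\right).
\end{equation}
\item \emph{It is efficient.} Round $t$ takes time polynomial in $d$, $|\cE|$, $t$ and the cost of evaluating an event. For disjoint binary convex events, the dependence on $t$ is polylogarithmic.
\end{enumerate}

The simplest derivation that we know is due to \citet{FPreduction}. They show in a few lines that it suffices to combine a no-regret learner with a solver for \emph{expected variational inequalities}. This moves the difficulty into the two components:
\begin{enumerate}
\item To obtain \eqref{eq:source}, the regret to each expert must scale with that expert's own squared gains. Both papers use the \texttt{MsMwC} algorithm of \citet{CLW}. It is mirror descent over a truncated simplex, with a correction term and a separate time-varying learning rate for each expert.
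\item To obtain polylogarithmic time, the solver must converge geometrically. The one used, due to \citet{EVI}, runs the ellipsoid method on an infeasible dual problem and then extracts a distribution from a certificate of infeasibility.
\end{enumerate}
Can we do without both?

\subsection{Overview of Our Results}
We prove both properties from first principles, for a simpler algorithm (Theorem~\ref{thm:main}). Beyond linear algebra, we use only the inequalities of Jensen and Hadamard, and
\begin{equation}\label{eq:log}
\ln(1+x)\ge x-x^2\qquad\text{for }|x|\le\tfrac12 .
\end{equation}
(The difference of the two sides vanishes at $0$, and its derivative $x(1+2x)/(1+x)$ has the sign of $x$.)

\paragraph{Bias from a Product of Returns}
Bettors stake fixed fractions of their wealth on our errors. We randomize each prediction so that their total wealth hardly grows in expectation, whatever the outcome. We call such a distribution a \emph{hedge}. By \eqref{eq:log}, a large bias would make some bettor rich.

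\paragraph{Hedges from a Product of Determinants}
A hedge is a convex combination of certain affine functions $\ell_z$ that is at most $\epsilon$ throughout $\cC$. We maintain $d+1$ affine functions that sum to $1$, and repeatedly add a multiple of some $\ell_z$ to one of them. This keeps a nonnegative combination of the $\ell_z$ below $1$ on $\cC$, so we are done when its total weight reaches $1/\epsilon$. By \eqref{eq:log}, the determinant of the $d+1$ functions grows geometrically, which forces the weight to do the same. One argument thus shows that a hedge exists, constructs it, and bounds the running time. Disjoint events need no separate treatment.

\begin{center}\small
\begin{tabular}{@{}p{0.2\textwidth}p{0.28\textwidth}p{0.44\textwidth}@{}}
\toprule
Proof & Bounding the bias & Finding each round's distribution\\
\midrule
Noarov et al. & \texttt{MsMwC} regret theorem & Minimax theorem on a net; Follow the Perturbed Leader; for disjoint events, convex programs and the ellipsoid method\\[2pt]
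Farina and Perdomo & \texttt{MsMwC} regret theorem & Ellipsoid method, then duality to recover the distribution\\[2pt]
This paper & \eqref{eq:log} and Jensen's inequality & \eqref{eq:log} and Hadamard's inequality\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Related Work}
\paragraph{Unbiased prediction and expected variational inequalities}
We keep the outline of \citet{NRRX}: weight the constraints, then neutralize their weighted sum for one round. We also use their observation that the learner can always break even by copying the adversary. The one-round problem is the outgoing minimax problem in the forecast hedging of \citet{FH}, and the expected variational inequality of \citet{EVI}, who solve it by the ellipsoid-against-hope technique of \citet{PR}. \citet{FPgeneration,FPreduction} brought that solver to multicalibration. Polylogarithmic time for arbitrary events already follows from their work, and we claim only a simpler proof of it. They also describe a short solver based on no-regret learning, but its time is polynomial in $1/\epsilon$, so it does not give the whole theorem.

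\paragraph{Betting and second-order bounds}
Predicting so that a gambler cannot profit is the defensive forecasting of \citet{VTS}; see \citet{Vovk} for randomized forecasts. The wealth update and its analysis by \eqref{eq:log} come from the Prod algorithm of \citet{CMS}. Mixing over learning rates appears in \citet{CV} and \citet{KvE}. The closest precedent for Section~\ref{sec:reduction} is \citet{Okoroafor}, who obtains second-order multicalibration for binary outcomes from an exponential potential and a geometric grid of rates. That section is an assembly of these known ideas.

\paragraph{Cutting planes and certificates}
The update in Section~\ref{sec:solving} is a variant of the method of simplices of \citet{YL} for linear feasibility; see also \citet{Levin}. Keeping the facets of a simplex as nonnegative combinations of constraints, and measuring progress by a determinant, are their ideas. Dual certificates for other cutting plane methods are constructed by \citet{BT}, \citet{NOR} and \citet{DVZ}. Our observation is that the barycentric coordinates of the simplex already contain a solution of the expected variational inequality, and that the determinant bounds its error directly. We have not seen the method used in this way. Finally, Section~\ref{sec:linopt} reproves the part that we need of the equivalence between optimization and separation \citep{GLS}.

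\section{Preliminaries}
\subsection{Predictions}
The setting and normalization are those of \citet{NRRX}. The prediction space is a nonempty convex compact set $\cC\subseteq[-\frac12,\frac12]^d$. In each round $t=1,2,\ldots$:
\begin{enumerate}
\item The adversary reveals a context $x_t$.
\item The learner chooses a distribution $\psi_t$ on $\cC$ and draws $p_t\sim\psi_t$.
\item The adversary reveals $y_t\in\cC$.
\end{enumerate}
Let $\pi_{t-1}$ be the transcript of the earlier rounds. The adversary may be adaptive and randomized, but $y_t$ is independent of $p_t$ given $(\pi_{t-1},x_t)$. Expectations without a subscript are over the whole transcript.

\begin{definition}[Events]
An \emph{event} $E$ assigns a number $E(\pi,x,p)\in[0,1]$ to every transcript, context and prediction. We abbreviate $E_t(p)=E(\pi_{t-1},x_t,p)$. No continuity or convexity in $p$ is assumed.
\end{definition}

\begin{definition}[Hedge]
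An \emph{$\epsilon$-hedge} for a map $s:\cC\to\R^d$ is a finitely supported distribution $\psi$ on $\cC$ such that
\[
\E_{p\sim\psi}\ip{s(p)}{p-y}\le\epsilon\qquad\text{for all }y\in\cC .
\]
\end{definition}

\subsection{Oracles and Running Time}\label{sec:oracles}
\citet{NRRX} access $\cC$ by a linear optimization oracle for general events, and by a separation oracle for disjoint events. Either one is enough for us.
\begin{enumerate}
\item A \emph{linear optimization oracle}, given $u\in\R^d$, returns a point $v(u)\in\argmax_{y\in\cC}\ip{u}{y}$. With this oracle we assume nothing more about $\cC$.
\item A \emph{separation oracle}, given $z\in\R^d$, either reports that $z\in\cC$ or returns $h$ with $\ip{h}{z-y}>0$ for all $y\in\cC$. As with the ellipsoid method, running times then also depend polynomially on $\ln(1/r)$, where $r$ is the radius of some ball in $\cC$. (This is needed even to find one point of an interval.) If $\cC$ is not full-dimensional, we take its affine hull as given and work in a subset of the coordinates that parametrizes it.
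\end{enumerate}
We count arithmetic operations and oracle calls. Appendix~\ref{app:precision} checks that rounding gives polynomial bounds on bit operations too. We write $B$ for the Euclidean unit ball and $\mathbf{e}_1,\ldots,\mathbf{e}_d$ for the standard basis.

\section{Making Unbiased Predictions}\label{sec:main}
We state the algorithm and its guarantee first, and then prove the two parts of the guarantee in turn. A \emph{bettor} is a triple $b=(E,i,\eta)$. It stakes a signed fraction $\eta E_t(p_t)$ of its wealth $w_b$ on our error in coordinate $i$. Bettors with smaller stakes join later.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\For{$t=1,2,\ldots$}{
If $t\in\{1,2,4,8,\ldots\}$, add the bettors $(E,i,\pm\frac1{2t})$ for all $E\in\cE$ and $i\in[d]$, each with wealth $1$.\;
Observe $x_t$. Summing over the bettors who have joined, define
\[
s_t(p)=\frac{1}{\sum_b w_b}\sum_{b=(E,i,\eta)}w_b\,\eta\,E_t(p)\,\mathbf{e}_i .
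\]
Compute a $\frac1{2t^2}$-hedge $\psi_t$ for $s_t$ (Section~\ref{sec:solving}), and predict $p_t\sim\psi_t$.\;
Observe $y_t$. For every $b=(E,i,\eta)$, multiply $w_b$ by $1+\eta E_t(p_t)(p_{t,i}-y_{t,i})$.\;
}
\caption{\texttt{Bet-And-Hedge}($\cE$)}
\label{alg:main}
\end{algorithm}

\begin{theorem}[Guarantees for \texttt{Bet-And-Hedge}]\label{thm:main}
Let $\cE$ be any finite collection of events, and let $L_T=2+\ln\big(2d|\cE|\log_2(2T)\big)$. Against every adversary, for all $T\ge1$, $E\in\cE$ and $i\in[d]$,
\begin{equation}\label{eq:main}
\E\left|\sum_{t=1}^T E_t(p_t)(p_{t,i}-y_{t,i})\right|
\le 2L_T+3\sqrt{L_T\sum_{t=1}^T\E\big[E_t(p_t)^2\big]} .
\end{equation}
With either oracle for $\cC$, round $t$ takes time polynomial in $d$, $|\cE|$, $\ln t$ and the cost of evaluating an event.
\end{theorem}
\begin{proof}
Wealths stay positive, so $\|s_t(p)\|_1\le\frac12$. Evaluating $s_t$ takes $|\cE|$ event evaluations and $O(d|\cE|\ln(2t))$ operations. Theorem~\ref{thm:hedge} therefore produces $\psi_t$ in the stated time, and Theorem~\ref{thm:bias} gives \eqref{eq:main}.
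\end{proof}

\begin{remark}
Since $L_T\le2+\ln(2d|\cE|T)$, this contains \eqref{eq:source} and both running time claims of \citet[Theorem 3.1]{NRRX}. The algorithm uses no bound on $T$, and it needs the functions $E_t$ only in round $t$.
\end{remark}

\subsection{Reduction to a Hedging Problem}\label{sec:reduction}

\begin{theorem}\label{thm:bias}
If $\psi_t$ is a $\frac1{2t^2}$-hedge for $s_t$ in every round of Algorithm~\ref{alg:main}, then \eqref{eq:main} holds.
\end{theorem}
\begin{proof}
Fix $T$. Let $W_t$ be the total wealth after round $t$ of the bettors who join by round $T$, counting $1$ for each who has yet to join. Thus $W_0\le2d|\cE|\log_2(2T)$. Round $t$ multiplies the total wealth of those who have joined by exactly $1+\ip{s_t(p_t)}{p_t-y_t}$. Given $(\pi_{t-1},x_t,y_t)$, the prediction has law $\psi_t$, so this factor has conditional mean at most $1+\frac1{2t^2}$. Hence
\[
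\E W_T\le W_0\prod_{t\ge1}\Big(1+\frac1{2t^2}\Big)\le eW_0,
\]
and Jensen's inequality gives $\E\ln W_T\le L_T-1$.

Now fix $E$ and $i$, and put
\[
g_t=E_t(p_t)(p_{t,i}-y_{t,i})\in[-1,1],\qquad S=\sum_{t=1}^Tg_t,\qquad V=\sum_{t=1}^Tg_t^2\le\sum_{t=1}^TE_t(p_t)^2 .
\]
Let $\eta\in\{\frac12,\frac14,\frac18,\ldots\}$, and suppose first that $\frac1{2\eta}\le T$. The two bettors $(E,i,\pm\eta)$ miss fewer than $\frac1{2\eta}$ rounds, and each ends with wealth at most $W_T$. So by \eqref{eq:log}, for both signs,
\[
\ln W_T\ \ge\sum_{t=1/(2\eta)}^T\ln(1\pm\eta g_t)\ \ge\ \pm\eta S-\eta^2V-\tfrac12 .
\]
Thus $\eta|S|\le\ln W_T+\frac12+\eta^2V$, and taking expectations gives
\begin{equation}\label{eq:eta}
\E|S|\le L_T/\eta+\eta\E V .
\end{equation}
If instead $\frac1{2\eta}>T$, then \eqref{eq:eta} holds because $|S|\le T$. Finally, let $\theta=1+\sqrt{\E V/L_T}$, and take $1/\eta$ to be the power of two in $(\theta,2\theta]$. Then \eqref{eq:eta} gives $\E|S|\le2L_T+3\sqrt{L_T\E V}$.
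\end{proof}

\subsection{Solving the Hedging Problem}\label{sec:solving}

\begin{theorem}\label{thm:hedge}
Let $s:\cC\to\R^d$ be any map with $\|s(p)\|_1\le1$ for all $p$, and let $0<\epsilon\le1$. With either oracle for $\cC$, an $\epsilon$-hedge for $s$ can be computed using a number of operations, oracle calls and evaluations of $s$ that is polynomial in $d$ and $\ln(1/\epsilon)$.
\end{theorem}

\paragraph{Tool: Averaging Affine Functions}
Apart from boundedness, all that we use about $s$ is that the affine function $y\mapsto\ip{s(z)}{z-y}$ vanishes at $y=z$. The next definition records this.

\begin{definition}[Cut oracle]
A \emph{cut oracle with bound $M$} for $K\subset\R^d$, given any $z\in\R^d$, returns an affine function $\ell_z:\R^d\to\R$ with $\ell_z(z)=0$. It also either \emph{accepts} $z$, in which case $|\ell_z|\le M$ on $K$, or \emph{rejects} $z$, in which case $\ell_z>0$ on $K$.
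\end{definition}

Algorithm~\ref{alg:cuts} keeps affine functions $\lambda_0,\ldots,\lambda_d$, which are the barycentric coordinates of a simplex, and it queries the centroid of that simplex. The weight $\mu_i(z)$ records how much of $\ell_z$ has gone into $\lambda_i$, for each accepted point $z$. Write $m_i=\sum_z\mu_i(z)$ and $m=\sum_im_i$.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
Set $\lambda_i(y)=\frac{y_i+R}{2dR}$ for $i\in[d]$, $\lambda_0=1-\sum_{i=1}^d\lambda_i$, and $\mu_0=\cdots=\mu_d=0$.\;
\While{$m<1/\epsilon$}{
Query the point $z$ with $\lambda_0(z)=\cdots=\lambda_d(z)=\frac1{d+1}$. If $\ell_z\equiv0$, return the point mass at $z$.\;
Write $c\,\ell_z=\sum_{i=0}^da_i\lambda_i$, with $c>0$ chosen so that $\sum_i|a_i|=\frac1{4d}$. Let $j\in\argmax_ia_i$.\;
For every $i$, multiply $\lambda_i$ and $\mu_i$ by $1-a_i$.\;
Add $c\,\ell_z$ to $\lambda_j$. If $z$ was accepted, also add $c$ to $\mu_j(z)$.\;
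}
\Return{$\nu=(\mu_0+\cdots+\mu_d)/m$}
\caption{\texttt{Average-Cuts}($R,\epsilon$)}
\label{alg:cuts}
\end{algorithm}

\begin{lemma}\label{lem:cuts}
Suppose that $K\subseteq RB$ contains a ball of radius $r$ and has a cut oracle with bound $M$. After at most
\[
1+16d^3\ln\frac{dR(1+M/\epsilon)}{r}
\]
iterations, Algorithm~\ref{alg:cuts} returns a distribution $\nu$ on accepted points such that $\E_{z\sim\nu}\ell_z(y)\le\epsilon$ for all $y\in K$.
\end{lemma}
\begin{proof}
If some $\ell_z\equiv0$, then $z$ was accepted and the point mass at $z$ is a correct output. We consider the other iterations.

\emph{The output is correct.} The weights stay nonnegative, and we always have
\begin{equation}\label{eq:inv}
\sum_{i=0}^d\lambda_i\equiv1,\qquad\text{and}\qquad\lambda_i\ge\sum_z\mu_i(z)\,\ell_z\ \text{ on $K$, for every $i$.}
\end{equation}
Both hold initially, since each $\lambda_i$ is nonnegative on $[-R,R]^d$. An iteration changes the sum by $c\,\ell_z-\sum_ia_i\lambda_i=0$. It multiplies both sides of the $i$th inequality by $1-a_i>0$. It then adds $c\,\ell_z$ either to both sides of the $j$th inequality or, for a rejected $z$, where $\ell_z>0$ on $K$, only to its left side. So \eqref{eq:inv} is preserved. Summing the inequalities gives $1\ge m\E_{z\sim\nu}\ell_z$ on $K$, which is the claim once $m\ge1/\epsilon$.

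\emph{The determinant grows.} Let $D$ be the absolute determinant of the $(d+1)\times(d+1)$ matrix whose rows are the coefficients of $\lambda_0,\ldots,\lambda_d$. The rows sum to the constant function $1$, so
\[
D=|\det(\nabla\lambda_1,\ldots,\nabla\lambda_d)| .
\]
Initially $D=(2dR)^{-d}$. As long as $D>0$, the $\lambda_i$ are a basis of the affine functions, and $z$, $c$ and the $a_i$ are well defined.

Evaluating $c\,\ell_z=\sum_ia_i\lambda_i$ at $z$ shows that $\sum_ia_i=0$. Hence the positive $a_i$ sum to $\frac1{8d}$. There are at most $d$ of them, so $a_j\ge\frac1{8d^2}$. Also $\sum_ia_i^2\le(\sum_i|a_i|)^2=\frac1{16d^2}$. The iteration replaces $\lambda_j$ by $\lambda_j+\sum_{i\ne j}a_i\lambda_i$, which leaves $D$ unchanged, and it scales every other $\lambda_i$ by $1-a_i$. By \eqref{eq:log}, it therefore increases $\ln D$ by
\[
\sum_{i\ne j}\ln(1-a_i)\ \ge\ -\sum_{i\ne j}a_i-\sum_{i\ne j}a_i^2\ \ge\ a_j-\frac1{16d^2}\ \ge\ \frac1{16d^2}.
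\]

\emph{A large determinant needs a large weight.} By \eqref{eq:inv}, on $K$ we have $\lambda_i\ge-Mm_i$ for every $i$, and hence also $\lambda_i\le1+M(m-m_i)$. So $\lambda_i$ varies by at most $1+Mm$ over a ball of radius $r$, which means that $\|\nabla\lambda_i\|_2\le(1+Mm)/(2r)$. By Hadamard's inequality, $D$ is at most the product of these $d$ norms. After $k$ iterations, then,
\[
\frac{e^{k/(16d^3)}}{2dR}\ \le\ D^{1/d}\ \le\ \frac{1+Mm}{2r}.
\]
Another iteration takes place only if $m<1/\epsilon$, which gives the stated bound.
\end{proof}

An iteration solves two linear systems and rescales the stored numbers. To prove Theorem~\ref{thm:hedge}, it remains to supply a cut oracle.

\subsubsection{For a Separation Oracle}
\begin{proof}[Proof of Theorem~\ref{thm:hedge} with a separation oracle]
Accept $z\in\cC$ with $\ell_z(y)=\ip{s(z)}{z-y}$. Reject $z\notin\cC$ with $\ell_z(y)=\ip{h}{z-y}$, where $h$ is the separating vector. Lemma~\ref{lem:cuts}, with $K=\cC$, $R=d$ and $M=1$, returns an $\epsilon$-hedge.
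\end{proof}

\subsubsection{For a Linear Optimization Oracle}\label{sec:linopt}
Here we thicken $\cC$ so that it contains a ball, and let the same lemma do the separating.

\begin{proof}[Proof of Theorem~\ref{thm:hedge} with a linear optimization oracle]
Let $\delta=\epsilon/3$ and $K=\cC+\delta B\subseteq dB$. We build a cut oracle for $K$. If $\|z\|_2>d$, reject $z$ with $\ell_z(y)=\ip{z}{z-y}$.

Otherwise, apply Lemma~\ref{lem:cuts} to the unit ball, with accuracy $\delta$, $r=R=1$ and $M=4d$: accept $u\in B$ with the function $u'\mapsto\ip{z-v(u)}{u'-u}$, and reject $u\notin B$ with $u'\mapsto\ip{u}{u-u'}$. Let $\nu_z$ be the output, and put $p(z)=\E_{u\sim\nu_z}v(u)\in\cC$. Maximizing the lemma's guarantee over $u'\in B$ gives
\[
\|z-p(z)\|_2\le\delta+\E_{u\sim\nu_z}\ip{u}{z-v(u)} .
\]
If some $u$ in the support of $\nu_z$ has $\ip{u}{z-v(u)}>\delta$, reject $z$ with $\ell_z(y)=\ip{u}{z-y}$. This is positive on $K$, since there $\ip{u}{y}\le\ip{u}{v(u)}+\delta$. If there is no such $u$, then $\|z-p(z)\|_2\le2\delta$, and we accept $z$ with $\ell_z(y)=\ip{s(p(z))}{z-y}$.

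Now apply Lemma~\ref{lem:cuts} to $K$, with accuracy $\delta$, $r=\delta$, $R=d$ and $M=2d$. Its output $\nu$ satisfies
\[
\E_{z\sim\nu}\ip{s(p(z))}{p(z)-y}\le\E_{z\sim\nu}\ell_z(y)+2\delta\le\epsilon\qquad\text{for all }y\in\cC .
\]
So the law of $p(z)$ is an $\epsilon$-hedge. Each of the two nested loops has $O(d^3\ln(2d/\epsilon))$ iterations.
\end{proof}

\section{Conclusion and Discussion}
The guarantee of \citet{NRRX} follows from two potential arguments, one for a wealth and one for a determinant. Their applications use the predictor only through its bias and its running time, so Algorithm~\ref{alg:main} can serve in each of them.

We have favored a short proof over a small polynomial. Lemma~\ref{lem:cuts} makes about $d^3$ queries per bit of accuracy, where the ellipsoid method makes about $d^2$. In exchange, its weights give a distribution with a certified error $1/m$ as soon as one point has been accepted. It would be interesting to find an equally short argument that needs fewer queries.

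\begin{thebibliography}{99}

\bibitem[Bartels(1995)]{Bartels}
S.~G. Bartels. The complexity of Yamnitsky and Levin's simplices algorithm. Technical Report 478-1995, TU Berlin, 1995.

\bibitem[Burrell and Todd(1985)]{BT}
B.~P. Burrell and M.~J. Todd. The ellipsoid method generates dual variables. \emph{Mathematics of Operations Research}, 10(4), 1985.

\bibitem[Cesa-Bianchi et~al.(2007)]{CMS}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 2007.

\bibitem[Chen et~al.(2021)]{CLW}
L.~Chen, H.~Luo, and C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. In \emph{COLT}, 2021.

\bibitem[Chernov and Vovk(2010)]{CV}
A.~Chernov and V.~Vovk. Prediction with advice of unknown number of experts. arXiv:1006.0475, 2010.

\bibitem[Dadush et~al.(2022)]{DVZ}
D.~Dadush, L.~A. V\'egh, and G.~Zambelli. On finding exact solutions of linear programs in the oracle model. In \emph{SODA}, 2022. Full version: arXiv:2606.11820.

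\bibitem[Farina and Perdomo(2026a)]{FPgeneration}
G.~Farina and J.~C. Perdomo. Defensive generation. arXiv:2602.21390, 2026.

\bibitem[Farina and Perdomo(2026b)]{FPreduction}
G.~Farina and J.~C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to $\Phi$-regret minimization. arXiv:2604.19592, 2026.

\bibitem[Foster and Hart(2021)]{FH}
D.~P. Foster and S.~Hart. Forecast hedging and calibration. \emph{Journal of Political Economy}, 129(12), 2021.

\bibitem[Gr\"otschel et~al.(1988)]{GLS}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[Koolen and van Erven(2015)]{KvE}
W.~M. Koolen and T.~van Erven. Second-order quantile methods for experts and combinatorial games. In \emph{COLT}, 2015.

\bibitem[Levin(2021)]{Levin}
L.~A. Levin. Climbing LP algorithms. arXiv:2101.00101, 2021.

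\bibitem[Nemirovski et~al.(2010)]{NOR}
A.~Nemirovski, S.~Onn, and U.~G. Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Mathematics of Operations Research}, 35(1), 2010.

\bibitem[Noarov et~al.(2023)]{NRRX}
G.~Noarov, R.~Ramalingam, A.~Roth, and S.~Xie. High-dimensional prediction for sequential decision making. arXiv:2310.17651, 2023.

\bibitem[Okoroafor(2026)]{Okoroafor}
P.~Okoroafor. Fast rates for swap-agnostic learning of proper losses. arXiv:2607.28856, 2026.

\bibitem[Papadimitriou and Roughgarden(2008)]{PR}
C.~H. Papadimitriou and T.~Roughgarden. Computing correlated equilibria in multi-player games. \emph{Journal of the ACM}, 55(3), 2008.

\bibitem[Vovk(2007)]{Vovk}
V.~Vovk. Continuous and randomized defensive forecasting: unified view. arXiv:0708.2353, 2007.

\bibitem[Vovk et~al.(2005)]{VTS}
V.~Vovk, A.~Takemura, and G.~Shafer. Defensive forecasting. In \emph{AISTATS}, 2005.

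\bibitem[Yamnitsky and Levin(1982)]{YL}
B.~Yamnitsky and L.~A. Levin. An old linear programming algorithm runs in polynomial time. In \emph{FOCS}, 1982.

\bibitem[Zhang et~al.(2025)]{EVI}
B.~H. Zhang, I.~Anagnostides, E.~Tewolde, R.~E. Berker, G.~Farina, V.~Conitzer, and T.~Sandholm. Expected variational inequalities. arXiv:2502.18605, 2025.

\end{thebibliography}

\appendix
\section{Additional Details from Section~\ref{sec:main}: Finite Precision}\label{app:precision}
This appendix is needed only if one counts bit operations. Assume that the outcomes are rational, and count their length as part of the input. Assume also that the events and oracles return rational answers in polynomial time and, for a separation oracle, that $r$ is known. Without rounding, the numbers in the method of simplices can become exponentially long, and \citet{Bartels} showed that rounding repairs this. We check the same for our algorithms.

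\paragraph{Rounding in Algorithm~\ref{alg:cuts}}
Put $G=(2+M/\epsilon)/(2r)$ and $k^*=1+\lceil32d^3\ln(2dRG)\rceil$. After each iteration, round the weights and the coefficients of $\lambda_1,\ldots,\lambda_d$ down to multiples of $\rho$, and reset $\lambda_0=1-\sum_{i\ge1}\lambda_i$. Here $\rho$ is the largest power of two with
\[
2^{k^*}\rho\,(d+d^2R+k^*M)\le\frac1{d+1}
\qquad\text{and}\qquad
d^2\rho\,(2G+1)^d\le\frac{(2dR)^{-d}}{32d^2}.
\]
Consider the first $k^*$ iterations. Each at most doubles the additive error in the inequalities of \eqref{eq:inv}, and the rounding adds at most $\rho(d+d^2R+k^*M)$. By the first condition, the error stays at most $\frac1{d+1}$. So the output has accuracy $2\epsilon$, and $\|\nabla\lambda_i\|_2\le G$ for all $i$ whenever $m<1/\epsilon$.

An iteration at most doubles the largest gradient norm. By multilinearity and Hadamard's inequality, the rounding that follows changes $D$ by at most $d^2\rho(2G+1)^d$. By the second condition and induction, $D$ stays at least $(2dR)^{-d}$ and grows in each iteration by a factor of at least
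\[
e^{1/(16d^2)}-\frac1{32d^2}\ge e^{1/(32d^2)} .
\]
Since $D\le G^d$ while the loop continues, it ends within $k^*$ iterations. At the start of each iteration, every stored number is a multiple of $\rho$ whose size is polynomial in $d,R,M,1/r,1/\epsilon$. As $\ln(1/\rho)$ is polynomial in $d$ and the logarithms of these quantities, each iteration takes polynomially many bit operations. Running with $\epsilon/2$ restores the accuracy.

\paragraph{Rounding in Algorithm~\ref{alg:main}}
Store each wealth in floating point, and round it \emph{up} after round $t$ with relative error at most $t^{-2}$. This takes $O(\ln(2t))$ bits, including the exponent, and it preserves the lower bound on wealth in Theorem~\ref{thm:bias}. Compute $s_t$ from the shares $w_b/\sum_{b'}w_{b'}$, rounded down with total error at most $t^{-2}$. Draw $p_t$ from a dyadic distribution on the support of $\psi_t$ that is within $\ell_1$ distance $t^{-2}$ of $\psi_t$. The expected total wealth then grows by a factor of at most $1+O(t^{-2})$ in round $t$. The product of these factors converges, so only the additive constant in $L_T$ changes.

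\end{document}
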